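# A SHORT PROOF OF THE MAXIMAL DEVIATION LIMIT FOR LOCAL POLYNOMIAL QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabbah [*ESAIM: PS* **18** (2014) 265–276] gave a Gumbel limit for the maximal deviation of local polynomial estimators of a smooth conditional quantile and of its derivatives. We prove this theorem, with its normalization corrected, from Bernstein's inequality and textbook properties of Brownian motion. No Bahadur representation, empirical process approximation or extreme value theorem is quoted. The data are i.i.d. with a scalar covariate, the bandwidth undersmooths and satisfies $nh^2/\log^5 n\to\infty$, and the supremum is over any interior compact set of positive measure. The design density is assumed to have modulus of continuity $o(1/\log(1/\delta))$. This is weaker than the differentiability used in the original proof. We show that mere continuity, which is all that the original statement asks, is not enough.

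**Mathematics Subject Classification.** 62G08, 62G15, 60G70.

*Keywords and phrases.* Uniform confidence bands, conditional quantile, Skorokhod embedding, sojourn times.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ of real random variables. Fix $\alpha\in(0,1)$ and let $Q(x)=Q(\alpha|x)$ be the conditional $\alpha$-quantile of $Y$ given $X=x$. When the conditional distribution is continuous, the signs

$$\xi_i=\alpha-\mathbb I(Y_i\le Q(X_i))\tag{1.1}$$

are i.i.d., centered, two-valued and independent of the design, whatever the heteroscedasticity of the model. This well-known fact (see Parzen, Wei and Ying [19]) is the basis of our argument.

The first contribution of this paper is a short proof of the limit theorem behind the confidence bands of Sabbah ([21], Thm. 2.2). It rests on two observations.

- The assumptions of [21] force $nh^2$ to grow like a power of $n$, so crude bounds are enough. A polynomial net replaces maximal inequalities, and exit times of a linear Brownian motion replace the strong approximation of a bivariate empirical process.
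- If each sign is divided by the square root of the design density *before* it is embedded, the Brownian clock runs at unit speed along the $x$-axis. A single embedding then leads directly to a stationary Gaussian process.

The maximum of this process is treated by two direct estimates.

The second contribution concerns the hypotheses. We cover every interior compact set of positive measure, and we require less smoothness than the proof in [21] uses. We also show that the printed assumption on the design density is too weak for the conclusion.

Limit laws of this type were established for kernel density estimators by Bickel and Rosenblatt [4], for local likelihood by Claeskens and Van Keilegom [8], and for local constant quantiles by Härdle and Song [11]. The proof in [21] starts from the bias expansion and Bahadur representation of Guerre and Sabbah [10], supplemented by bounds of Einmahl and Mason [9]. It then applies Tusnády's theorem [22], passes from a Brownian bridge to a Brownian sheet and on to a stationary process, and refers to [8] for the extreme value step. Chao *et al.* [6] follow a similar plan for multivariate local constant estimators. The coupling of Chernozhukov, Chetverikov and Kato [7] offers another route to the Gaussian approximation, but does not supply the other steps.

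Our ingredients are classical, and what we claim is their arrangement. The linearization combines Knight's identity [14] with the convexity argument of Pollard [20] and Hjort and Pollard [12]. The closest use of these tools is by Lee, Song and Whang [16], who obtain a much sharper remainder from a maximal inequality. Skorokhod embedding of responses ordered by their covariate is due to Bhattacharya [3], and Neumann and Kreiss [18] used embedding for local polynomial estimators. For intervals, our Gaussian lemma is a case of Cramér's theorem ([15], Chap. 8). We prove it with Rice's upcrossing bound, in the geometric form that goes back to Hotelling [13], and with Berman's sojourn method [2], in the harmonic mean form of Aldous [1].

We now define the estimator. With $\ell_\alpha(t)=|t|+(2\alpha-1)t$, a kernel $K$ and a bandwidth $h=h_n$, let $(\widehat b_0(x),\dots,\widehat b_p(x))$ be any minimizer over $\mathbf b\in\mathbb R^{p+1}$ of

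$$\sum_{i=1}^n\ell_\alpha\Big(Y_i-\sum_{k=0}^pb_k(X_i-x)^k\Big)K\Big(\frac{X_i-x}{h}\Big).\tag{1.2}$$

Then $\widehat b_j(x)$ estimates $Q_j(x)=Q^{(j)}(x)/j!$. Put

$$D_n(x)=(nh^{2j+1})^{1/2}\,r_j(x)^{-1/2}\big(\widehat b_j(x)-Q_j(x)\big).$$

With $r_j$, $a_n$ and $d_n$ as defined in Section 2, and under Assumptions A.1–A.5, we show that for every real $t$,

$$\mathbb P\Big(a_n\Big\{\sup_{x\in\mathcal X_0}|D_n(x)|-d_n\Big\}\le t\Big)\to\exp(-2e^{-t}).\tag{1.3}$$

Section 2 states the results and compares them with [21]. The Appendix contains the assumptions and all proofs.

## 2. MAIN RESULTS

Let $f$ be the density of $X$ and $f(y|x)$ the conditional density of $Y$. Set $g(x)=f(Q(x)|x)$ and $\sigma^2=\alpha(1-\alpha)$. Lebesgue measure is written $|\cdot|$, and coordinates are numbered from $0$. Let $\mathbf U(u)=(1,u,\dots,u^p)^\top$ and $\mathbf N_p=\int K\mathbf U\mathbf U^\top$, a positive definite matrix.

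Fix $0\le j\le\lfloor s\rfloor$, with $s$ as in Assumption A.4, and define

$$L_j(u)=\big(\mathbf N_p^{-1}\mathbf U(u)\big)_jK(u),\qquad r_j(x)=\frac{\sigma^2\int L_j^2}{g(x)^2f(x)},\qquad C_j=\frac{\int (L_j')^2}{\int L_j^2}.$$

Write $L=L_j/(\int L_j^2)^{1/2}$. This function is Lipschitz and compactly supported, with $\int L^2=1$ and $\int(L')^2=C_j$.

We begin with a linear representation, in which the design density is evaluated at $X_i$ rather than at $x$.

**Lemma 2.1.** *Under Assumptions A.1–A.5, $\sup_{x\in\mathcal X_0}|D_n(x)-Z_n(x)|=o_{\mathbb P}((\log n)^{-1/2})$, where*

$$Z_n(x)=\frac1{\sigma(nh)^{1/2}}\sum_{i=1}^n\frac{\xi_i}{f(X_i)^{1/2}}\,L\Big(\frac{X_i-x}{h}\Big).$$

**Theorem 2.2.** *Under Assumptions A.1–A.5, (1.3) holds for each $j=0,\dots,\lfloor s\rfloor$, with*

$$a_n=(-2\log h)^{1/2},\qquad d_n=a_n+a_n^{-1}\log\frac{|\mathcal X_0|\,C_j^{1/2}}{2\pi}.$$

This is Theorem 2.2 of [21], with the following corrections to its formulas.

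- The factor $(nh^{2j+1})^{1/2}$ and the square root on $C_j$ are missing there. Both appear in Theorem 2.3 of [21].
- The centering must contain $|\mathcal X_0|$, which is invisible for a unit interval. If $|\mathcal X_0|=0$, no constant gives the limit (1.3), as one sees by applying the theorem to small neighborhoods of $\mathcal X_0$.
- In the notation of [21], $\int L_j^2$ and $\int(L_j')^2$ are the $(j,j)$ entries of $\mathbf N_p^{-1}\mathbf T_p\mathbf N_p^{-1}$ and $\mathbf N_p^{-1}\mathbf Q_p\mathbf N_p^{-1}$. Here $(\mathbf T_p)_{kl}=\int K^2u^{k+l}$ and, by integration by parts,
$$(\mathbf Q_p)_{kl}=\int(u^kK)'(u^lK)'=\int (K')^2u^{k+l}-\frac{k(k-1)+l(l-1)}2\int K^2u^{k+l-2}.$$
The square in the last integral is missing in [21].

Confidence bands follow at once.

**Corollary 2.3.** *Let Assumptions A.1–A.5 hold, and let $\widehat r_j$ satisfy $\sup_{\mathcal X_0}|\widehat r_j/r_j-1|=o_{\mathbb P}(1/\log n)$. For $0<\gamma<1$ put $t_\gamma=-\log(-\frac12\log(1-\gamma))$. Then the band*

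$$j!\,\widehat b_j(x)\pm j!\Big(\frac{\widehat r_j(x)}{nh^{2j+1}}\Big)^{1/2}\Big(d_n+\frac{t_\gamma}{a_n}\Big),\qquad x\in\mathcal X_0,$$

*contains $Q^{(j)}$ with probability tending to $1-\gamma$.*

Assumption A.1 of [21] asks only that $f$ be continuous and bounded below, but the end of the proof of Theorem 2.2 there uses $f\in C^1$. Our condition lies between the two. Some such condition is unavoidable.

**Proposition 2.4.** *Let $Y$ be standard normal and independent of $X$, and let $\mathcal X_0=[1,2]$. Fix $s>1$, $j\le\lfloor s\rfloor$, and $K,p,(h_n)$ satisfying Assumptions A.3 and A.5. There is a continuous positive density $f$ on $[0,3]$ for which $a_n\{\sup_{\mathcal X_0}|D_n|-d_n\}\to\infty$ in probability along a subsequence.*

We do not revisit the sparsity estimator or the random bandwidths of [21], which play no role in (1.3).

## APPENDIX A. ASSUMPTIONS AND PROOFS

As in [21], $\lfloor s\rfloor$ is the largest integer strictly below $s$. The letters $c$ and $C$ denote positive constants that may change at each occurrence, and $n$ is taken large. Outer probability is understood if the chosen minimizers make a supremum nonmeasurable.

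**Assumption A.1.** $X$ has compact support $\mathcal X$ and a density $f$ that is continuous and positive on $\mathcal X$. Its modulus of continuity on $\mathcal X$ satisfies $\omega(\delta)\log(1/\delta)\to0$ as $\delta\to0$. The set $\mathcal X_0$ is compact, lies in the interior of $\mathcal X$, and has $|\mathcal X_0|>0$.

**Assumption A.2.** The density $f(y|x)$ is Lipschitz on $\mathbb R\times\mathcal X$, and $g>0$ on $\mathcal X_0$.

**Assumption A.3.** $K$ is nonnegative, Lipschitz on $\mathbb R$ and compactly supported, with $\int K=1$.

**Assumption A.4.** For some $s>1$, $Q$ has $\lfloor s\rfloor$ derivatives in a neighborhood of $\mathcal X_0$, and the last one is Hölder continuous with exponent $s-\lfloor s\rfloor$.

**Assumption A.5.** $p\ge\lfloor s\rfloor$, $nh^{2s+1}\log n\to0$ and $nh^2/\log^5n\to\infty$.

Assumption A.1 was discussed in Section 2. Assumptions A.2–A.5 follow from their namesakes in [21]. In A.2 we keep the lower bound on $f(y|x)$ only along the quantile curve, since no density can satisfy it on all of $\mathbb R$, as is printed in [21]. For A.5, the condition $\limsup\log n/(nh^{s+1})^{1/2}<\infty$ of [21] gives $h\ge cn^{-1/(s+1)}$, and hence $nh^2\ge cn^{(s-1)/(s+1)}$.

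Our assumptions imply $n^{-1/2}\le h\le n^{-1/(2s+1)}$. Therefore

$$nh\ge n^{1/2},\qquad a_n^2\le\log n,\qquad \omega(Ch)+h=o(1/\log n).\tag{A.1}$$

We use the following textbook facts.

*Bernstein's inequality* ([5], Thm. 2.10). Let $V_i$ be independent, with $\sum\mathbb E|V_i|^k\le k!\,v^2b^{k-2}/2$ for all integers $k\ge2$. Then for $y>0$,
$$\mathbb P\Big(\Big|\sum(V_i-\mathbb EV_i)\Big|>v\sqrt{2y}+by\Big)\le2e^{-y}.$$
The condition holds if $|V_i|\le b$ and $\sum\mathbb EV_i^2\le v^2$. For $n$ variables with a common bound on an exponential moment of $|V_i|$, it holds with $v^2=Cn$ and $b=C$.

*Brownian motion* [17]. Besides scaling and the strong Markov property, we need two facts. On leaving $(\alpha-1,\alpha)$, a Brownian motion started at $0$ has a centered exit position, and its exit time has mean $\sigma^2$ and a finite exponential moment. On a bounded interval, its modulus of continuity is almost surely $O((\delta\log(1/\delta))^{1/2})$ (Lévy).

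### A.1. Proof of Theorem 2.2

For a two-sided Brownian motion $B$, define

$$G(t)=\int L(v-t)\,dB(v)=-\int B(t+v)L'(v)\,dv,\qquad \mu(u)=\frac{C_j^{1/2}}{2\pi}e^{-u^2/2}.\tag{A.2}$$

The next lemma is proved in Section A.4.

**Lemma A.6.** *Let $\mathcal E\subset\mathbb R$ be compact with $|\mathcal E|>0$. If $h\to0$ and $u\to\infty$ with $|\mathcal E|\mu(u)/h\to\zeta\in(0,\infty)$, then $\mathbb P(\sup_{\mathcal E/h}|G|\le u)\to e^{-2\zeta}$.*

*The embedding.* The law of $Z_n$ depends only on that of the pairs $(X_i,\xi_i)$, so we may construct these pairs as we please. Take a Brownian motion $W$ independent of the design, and put $w_i=(\sigma^2nf(X_i))^{-1/2}$.

Visit the indices in increasing order of $X_i$. At the turn of $i$, run $W$ from where it was last stopped until it has moved by $\alpha w_i$ or by $(\alpha-1)w_i$. Call the displacement $w_i\xi_i$ and the duration $w_i^2\tau_i$.

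Given the design, the strong Markov property and scaling show that the $(\xi_i,\tau_i)$ are i.i.d. copies of the exit position and exit time for $(\alpha-1,\alpha)$. They are therefore independent of the design, and $\xi_i$ has the law of (1.1). By construction,

$$M(z):=\sum_{i=1}^nw_i\xi_i\,\mathbb I(X_i\le z)=W(A(z)),\qquad A(z)=\frac1n\sum_{i=1}^n\frac{\tau_i\,\mathbb I(X_i\le z)}{\sigma^2f(X_i)}.$$

The density cancels in the mean of the clock:

$$\kappa(z):=\mathbb EA(z)=|\mathcal X\cap(-\infty,z]|.$$

Apply Bernstein's inequality with $y=2\log n$ at $n$ equally spaced points spanning $\mathcal X$. Since $A$ and $\kappa$ are nondecreasing and $\kappa$ is Lipschitz, this gives $\sup_z|A(z)-\kappa(z)|=O_{\mathbb P}((\log n/n)^{1/2})$. Lévy's modulus then yields

$$\sup_z|M(z)-W(\kappa(z))|=O_{\mathbb P}(n^{-1/4}\log^{3/4}n).\tag{A.3}$$

*Conclusion.* Since $L(u)=-\int_u^\infty L'$, we have

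$$Z_n(x)=-h^{-1/2}\int M(x+hv)L'(v)\,dv.$$

For $x\in\mathcal X_0$ and $v$ in the support of $L$, the segment from $x$ to $x+hv$ lies in $\mathcal X$, so $\kappa(x+hv)=\kappa(x)+hv$. Take $B(v)=h^{-1/2}W(hv)$, extended independently to $v<0$. By (A.2), (A.3) and Assumption A.5,

$$\sup_{x\in\mathcal X_0}|Z_n(x)-G(\kappa(x)/h)|=O_{\mathbb P}\Big(\Big(\frac{\log^3n}{nh^2}\Big)^{1/4}\Big)=o_{\mathbb P}((\log n)^{-1/2}).\tag{A.4}$$

The map $\kappa$ translates the components of the interior of $\mathcal X$ onto disjoint intervals. Hence the compact set $\mathcal E=\kappa(\mathcal X_0)$ has measure $|\mathcal X_0|$. For $u=d_n+t/a_n$,

$$u^2/2=-\log h+\log\big(|\mathcal X_0|C_j^{1/2}/(2\pi)\big)+t+o(1),$$

so Lemma A.6 applies with $\zeta=e^{-t}$. By (A.1), the errors in (A.4) and in Lemma 2.1 are $o_{\mathbb P}(1/a_n)$. Slutsky's lemma gives (1.3). ∎

### A.2. Proof of Corollary 2.3

By Theorem 2.2, $\sup_{\mathcal X_0}|D_n|=O_{\mathbb P}((\log n)^{1/2})$. Replacing $r_j$ by $\widehat r_j$ therefore changes this supremum by $o_{\mathbb P}(1/a_n)$. Apply (1.3) with $t=t_\gamma$. ∎

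### A.3. Proof of Lemma 2.1

All uniform bounds come from one elementary estimate.

**Lemma A.7.** *Fix $m$ and $C_0$. For each $n$, let $\phi_t$ be functions of $(X,Y)$ indexed by a subset of $[-n^{C_0},n^{C_0}]^m$, with $|\phi_t-\phi_{t'}|\le n^{C_0}\|t-t'\|$, $|\phi_t|\le c_n$ and $n\mathbb E\phi_t^2\le v_n^2$. Then*

$$\sup_t\Big|\sum_{i=1}^n\big(\phi_t(X_i,Y_i)-\mathbb E\phi_t\big)\Big|=O_{\mathbb P}\big(v_n(\log n)^{1/2}+c_n\log n+n^{-1}\big).$$

*Proof.* The index set contains an $n^{-C_0-2}$-net with at most $n^{C_1}$ points, for some constant $C_1$. Moving $t$ to the net changes the sum by at most $2/n$. On the net, use Bernstein's inequality with $y=(C_1+1)\log n$ and a union bound. ∎

Every estimate below is uniform in $x\in\mathcal X_0$.

*The criterion is nearly quadratic.* Put $Q_k=0$ for $k>\lfloor s\rfloor$, and set

$$u_i=\frac{X_i-x}h,\qquad\theta_k=(nh)^{1/2}h^k(b_k-Q_k(x)),\qquad\Delta_i=\sum_{k=0}^pb_k(X_i-x)^k-Q(X_i).$$

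When $K(u_i)\ne0$, we have $\Delta_i=(nh)^{-1/2}\{\mathbf U(u_i)^\top\theta-\beta(x,u_i)\}$, where

$$\beta(x,u)=(nh)^{1/2}\Big\{Q(x+hu)-\sum_kQ_k(x)(hu)^k\Big\}.$$

By Taylor's formula and Assumption A.5, $\beta=O((nh)^{1/2}h^s)=o((\log n)^{-1/2})$ on the support of $K$.

With $\varepsilon_i=Y_i-Q(X_i)$, integrating the derivative of the loss gives Knight's identity

$$\tfrac12\{\ell_\alpha(\varepsilon_i-\Delta_i)-\ell_\alpha(\varepsilon_i)\}=-\Delta_i\xi_i+R_i,\qquad R_i=\int_0^{\Delta_i}\{\mathbb I(\varepsilon_i\le v)-\mathbb I(\varepsilon_i\le0)\}\,dv.$$

Up to a term free of $\theta$, half of (1.2) is thus the convex function

$$\Phi_x(\theta)=-\theta^\top\mathbf S(x)+\sum_{i=1}^nK(u_i)R_i,\qquad\mathbf S(x)=(nh)^{-1/2}\sum_{i=1}^n\xi_iK(u_i)\mathbf U(u_i).$$

Restrict attention to $\|\theta\|\le\log n$. When $K(u_i)\neq0$, we have $|\Delta_i|\le\delta:=C(nh)^{-1/2}\log n$ and, by Assumption A.2,

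$$0\le R_i\le\delta,\qquad\mathbb E[R_i|X_i]=\tfrac12g(X_i)\Delta_i^2+O(\delta^3),\qquad\mathbb E[R_i^2|X_i]\le\delta\,\mathbb E[R_i|X_i]\le C\delta^3.$$

The probability that $K(u_i)\ne0$ is $O(h)$. Hence the mean of $\sum K(u_i)R_i$ is within $O(nh\delta^3)$ of the integral term in

$$\Psi_x(\theta)=-\theta^\top\mathbf S(x)+\frac12\int K(u)\,(fg)(x+hu)\,\{\mathbf U(u)^\top\theta-\beta(x,u)\}^2du.$$

Apply Lemma A.7 to $K(u_i)R_i$ with $t=(x,\mathbf b)$, $c_n=C\delta$ and $v_n^2=Cnh\delta^3$. The polynomial bounds hold because $h\ge n^{-1/2}$, $K$ is Lipschitz, $R_i$ is $1$-Lipschitz in $\Delta_i$, and $\Delta_i$ is a polynomial in $t$. Since $nh\delta^3\le Cn^{-1/4}\log^3n$, we obtain

$$\sup_{\|\theta\|\le\log n}|\Phi_x(\theta)-\Psi_x(\theta)|=O_{\mathbb P}(n^{-1/8}\log^2n)=o_{\mathbb P}(n^{-1/9}).\tag{A.5}$$

*The minimizers are close.* The function $g$ is Lipschitz near $\mathcal X_0$. By (A.1), the Hessian of $\Psi_x$ is therefore $f(x)g(x)\mathbf N_p+o(1/\log n)$, and its eigenvalues are bounded away from zero. Lemma A.7, with $v_n=C$ and $c_n=C(nh)^{-1/2}$, gives $\|\mathbf S(x)\|=O_{\mathbb P}((\log n)^{1/2})$. Together with the bound on $\beta$, this shows that the minimizer of $\Psi_x$ is

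$$\theta^*(x)=\frac{\mathbf N_p^{-1}\mathbf S(x)}{f(x)g(x)}+o_{\mathbb P}((\log n)^{-1/2}).\tag{A.6}$$

In particular, $\|\theta^*(x)\|\le\log n-1$ for all $x$, with probability tending to one.

On the sphere $\|\theta-\theta^*(x)\|=n^{-1/18}$ we have $\Psi_x(\theta)-\Psi_x(\theta^*(x))\ge cn^{-1/9}$. By (A.5), with probability tending to one, $\Phi_x(\theta)>\Phi_x(\theta^*(x))$ on this sphere for all $x$. By convexity the same inequality holds outside the sphere, so every minimizer of $\Phi_x$ lies inside it. Taking coordinate $j$ in (A.6) and dividing by $r_j(x)^{1/2}$ gives

$$D_n(x)=\frac1{\sigma(nh)^{1/2}}\sum_{i=1}^n\frac{\xi_iL(u_i)}{f(x)^{1/2}}+o_{\mathbb P}((\log n)^{-1/2}).$$

*Moving the density.* Finally, apply Lemma A.7 to the centered variables

$$(nh)^{-1/2}\xi_iL(u_i)\{w-f(X_i)^{-1/2}\},$$

with $t=(x,w)$ ranging over the graph $w=f(x)^{-1/2}$. Here $v_n=C\omega(Ch)$ and $c_n=C(nh)^{-1/2}$. By (A.1), their sum is $o_{\mathbb P}((\log n)^{-1/2})$. So $f(x)$ may be replaced by $f(X_i)$, which proves the lemma. ∎

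### A.4. Proof of Lemma A.6

Write $\lambda=C_j$ and $\mu=\mu(u)$. The process $G$ is continuous, stationary, centered and Gaussian, with unit variance. Let $\rho$ be its covariance function.

As $v\to0$, $(L(\cdot-v)-L)/v\to-L'$ in $L^2$, and the norm of this quotient never exceeds $\lambda^{1/2}$. Hence $(G(v)-G(0))/v\to\lambda^{1/2}\eta$ in $L^2$, with $\eta$ standard normal. Also $|\rho(v)|<1$ for $v\ne0$, since distinct translates of $L$ are not proportional. For each fixed $m>0$ it follows that

$$1-\rho(v)\sim\lambda v^2/2\quad(v\to0),\qquad cv^2\le1-|\rho(v)|\le\lambda v^2/2\quad(|v|\le m).\tag{A.7}$$

We bound the probability of an exceedance in $[0,m]$ from both sides, and then combine independent blocks.

*Upper bound.* For $q>0$ put $\vartheta=\arccos\rho(q)$. The pair $(G(0),G(q))$ has the law of $(\varrho\cos\phi,\varrho\cos(\phi-\vartheta))$, where $(\varrho,\phi)$ are the polar coordinates of a standard normal vector in the plane.

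The event $G(0)\le u<G(q)$ requires $\varrho>u$, which has probability $e^{-u^2/2}$. Given $\varrho$, it requires $\phi$ to lie outside a certain arc but inside its rotation by $\vartheta$. So its probability is at most $\vartheta e^{-u^2/2}/(2\pi)$.

Sum over a grid of mesh $q=m2^{-k}$ and let $k\to\infty$, using $\vartheta\sim\lambda^{1/2}q$. By symmetry and continuity,

$$\mathbb P\Big(\sup_{[0,m]}|G|>u\Big)\le2\mathbb P(G(0)>u)+2m\mu=(2+o(1))\,m\mu.\tag{A.8}$$

*Lower bound.* Let $I\subset[0,m]$ be compact, and put $\Lambda_t=\int_{-m}^m\mathbb I(|G(t+v)|>u)\,dv$. For $t\in I$, $\Lambda_t$ is at least the time that $|G|$ spends above $u$ in $I$. Therefore

$$\mathbb I\Big(\sup_I|G|>u\Big)\ge\int_I\frac{\mathbb I(|G(t)|>u)}{\Lambda_t}\,dt,$$

with the convention $0/0=0$. The process $H(v)=G(v)-\rho(v)G(0)$ is independent of $G(0)$. Take expectations, use stationarity and symmetry, and substitute $G(0)=u+y/u$ and $v=w/u$. This gives

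$$\mathbb P\Big(\sup_I|G|>u\Big)\ge2|I|\,\frac{e^{-u^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-y-y^2/(2u^2)}\,\mathbb E\Big[\frac1{\Lambda(u,y)}\Big]dy,\tag{A.9}$$

where

$$\Lambda(u,y)=\int_{-mu}^{mu}\mathbb I\big(|(u+y/u)\rho(w/u)+H(w/u)|>u\big)\,dw.$$

Fix $y>0$. For each $w$, as $u\to\infty$,

$$u\{(u+y/u)\rho(w/u)+H(w/u)-u\}\to y+\lambda^{1/2}\eta w-\lambda w^2/2\quad\text{in }L^2.$$

The limit has no atom at $0$. So the indicator in $\Lambda(u,y)$ converges in $L^1$ to the indicator that this parabola is positive.

By (A.7), the event in the indicator forces $u|H(w/u)|>cw^2-y$, while $\mathbb E[u^2H(w/u)^2]=u^2(1-\rho(w/u)^2)\le\lambda w^2$. Chebyshev's inequality bounds its probability by $\lambda w^2/(cw^2-y)^2$ when $cw^2>y$, and this bound is integrable at infinity. By dominated convergence in $w$, $\Lambda(u,y)$ converges in $L^1$ to the distance between the roots of the parabola, which is $2\{(\eta^2+2y)/\lambda\}^{1/2}$.

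When $y$ is standard exponential and independent of $\eta$, the variable $\eta^2+2y$ is chi-square with three degrees of freedom. By Fatou's lemma, the lower limit of the integral in (A.9) is thus at least

$$\frac{\lambda^{1/2}}2\,\mathbb E\big[(\chi_3^2)^{-1/2}\big]=\frac{\lambda^{1/2}}2\sqrt{\frac2\pi}=\sqrt{\frac{\lambda}{2\pi}}.$$

Consequently, with an $o(1)$ that does not depend on $I$,

$$\mathbb P\Big(\sup_I|G|>u\Big)\ge(2-o(1))\,|I|\,\mu.\tag{A.10}$$

*Independent blocks.* Let $L$ vanish outside an interval of length $m_0$, and fix $m>m_0$. Suppose that $\nu$ of the blocks $[km,(k+1)m)$ meet $\mathcal E/h$. Their union contains $\mathcal E/h$ and lies in its $m$-neighborhood. Since $\mathcal E$ is compact, $\nu mh\to|\mathcal E|$, and so $\nu m\mu\to\zeta$.

For these blocks put

$$I_k=(\mathcal E/h)\cap[km,(k+1)m-m_0],\qquad\pi_k=\mathbb P\Big(\sup_{I_k}|G|>u\Big).$$

On different sets $I_k$, the process $G$ uses disjoint increments of $B$. The probability of no exceedance on $\bigcup I_k$ is therefore $\prod(1-\pi_k)$. By (A.8), (A.10) and $\sum|I_k|\ge|\mathcal E|/h-\nu m_0$,

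$$\max\pi_k\to0,\qquad2\zeta(1-m_0/m)-o(1)\le\sum\pi_k\le2\zeta+o(1).$$

By (A.8) again, an exceedance on one of the $\nu$ omitted intervals of length $m_0$ has probability at most $2\zeta m_0/m+o(1)$. Every limit point of $\mathbb P(\sup_{\mathcal E/h}|G|\le u)$ thus lies between $e^{-2\zeta}-2\zeta m_0/m$ and $e^{-2\zeta(1-m_0/m)}$. Let $m\to\infty$. ∎

### A.5. Proof of Proposition 2.4

We add spikes to the density that are too thin for the sample to detect, but that enter the normalization. Here $Q$ and $g$ are constant, so $D_n(x)=f(x)^{1/2}V_n(x)$, where $V_n$ is a function of the data that does not involve $f$.

Put $f_0=1/3$ and $\epsilon_k=4^{-k}$. Suppose that a positive Lipschitz density $f_{k-1}$ on $[0,3]$ has been chosen. Under $f_{k-1}$, Theorem 2.2 and Lemma 2.1 apply, and $Z_n$ is continuous. Hence there are $n_k>n_{k-1}$ with $\epsilon_ka_{n_k}^2\ge k$ and a finite set $\Gamma_k\subset[1,2]$ such that

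$$\max_{\Gamma_k}f_{k-1}^{1/2}|V_{n_k}|>(1-\epsilon_k/20)\,a_{n_k}\tag{A.11}$$

with probability at least $1-1/k$. Choose a Lipschitz function $\psi_k$ with

$$|\psi_k|\le1,\qquad\psi_k=1\text{ on }\Gamma_k,\qquad\int f_{k-1}\psi_k=0,\qquad\int f_{k-1}|\psi_k|\le n_k^{-2},$$

and set $f_k=f_{k-1}(1+\epsilon_k\psi_k)$.

The $f_k$ converge uniformly to a continuous positive density $f$, and $\int|f-f_{k-1}|\le n_k^{-2}$. The laws of a sample of size $n_k$ under $f$ and under $f_{k-1}$ are therefore within $1/n_k$ in total variation. So (A.11) holds under $f$ with probability tending to one.

On $\Gamma_k$ we have $f/f_{k-1}\ge(1+\epsilon_k)(1-\epsilon_k/3)\ge(1+\epsilon_k/5)^2$. Thus (A.11) implies $\sup_{\mathcal X_0}|D_{n_k}|\ge(1+\epsilon_k/10)a_{n_k}$, and then

$$a_{n_k}\Big\{\sup_{\mathcal X_0}|D_{n_k}|-d_{n_k}\Big\}\ge k/10-O(1).\qquad∎$$

## REFERENCES

[1] D. Aldous, *Probability Approximations via the Poisson Clumping Heuristic*. Springer (1989).

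[2] S.M. Berman, Sojourns and extremes of stationary processes. *Ann. Probab.* **10** (1982) 1–46.

[3] P.K. Bhattacharya, Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* **2** (1974) 1034–1039.

[4] P.J. Bickel and M. Rosenblatt, On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** (1973) 1071–1095.

[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press (2013).

[6] S.-K. Chao, K. Proksch, H. Dette and W. Härdle, Confidence corridors for multivariate generalized quantile regression. arXiv:1406.4421.

[7] V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** (2014) 1564–1597.

[8] G. Claeskens and I. Van Keilegom, Bootstrap confidence bands for regression curves and their derivatives. *Ann. Statist.* **31** (2003) 1852–1884.

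[9] U. Einmahl and D.M. Mason, Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** (2005) 1380–1403.

[10] E. Guerre and C. Sabbah, Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econom. Theory* **28** (2012) 87–129.

[11] W. Härdle and S. Song, Confidence bands in quantile regression. *Econom. Theory* **26** (2010) 1180–1200.

[12] N.L. Hjort and D. Pollard, Asymptotics for minimisers of convex processes. Preprint (1993), arXiv:1107.3806.

[13] H. Hotelling, Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.* **61** (1939) 440–460.

[14] K. Knight, Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26** (1998) 755–770.

[15] M.R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*. Springer (1983).

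[16] S. Lee, K. Song and Y.-J. Whang, Uniform asymptotics for nonparametric quantile regression with an application to testing monotonicity. arXiv:1506.05337.

[17] P. Mörters and Y. Peres, *Brownian Motion*. Cambridge University Press (2010).

[18] M.H. Neumann and J.-P. Kreiss, Regression-type inference in nonparametric autoregression. *Ann. Statist.* **26** (1998) 1570–1613.

[19] M.I. Parzen, L.J. Wei and Z. Ying, A resampling method based on pivotal estimating functions. *Biometrika* **81** (1994) 341–350.

[20] D. Pollard, Asymptotics for least absolute deviation regression estimators. *Econom. Theory* **7** (1991) 186–199.

[21] C. Sabbah, Uniform confidence bands for local polynomial quantile estimators. *ESAIM: PS* **18** (2014) 265–276.

[22] G. Tusnády, A remark on the approximation of the sample distribution function in the multidimensional case. *Period. Math. Hungar.* **8** (1977) 53–55.
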